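# Asymptotic normality of the γ-posterior via second differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakagawa and Hashimoto proved that the γ-posterior is asymptotically normal for models with a fixed support and three derivatives in the parameter. We replace these assumptions by two $L^2$ conditions on second differences, for γ-likelihoods whose non-smooth part is locally bounded. We assume that the posterior is consistent and that the expected γ-likelihood is $C^2$ with a nonsingular Hessian.

Under the same two assumptions we find the exact smoothness requirement for location, location–scale and location–scatter families, when the base density $f$ is bounded with smooth tails and the true density is positive and locally Lipschitz. The γ-posterior is asymptotically normal at the scale $n^{-1/2}$ if and only if the second differences of $f^\gamma$ with step $u$ are locally $o(|u|)$ in $L^2$. Its center is then $\sqrt n$-consistent if and only if $f^\gamma$ has a locally square integrable weak gradient. In particular, the posterior can be asymptotically normal when local asymptotic normality fails.

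**Keywords:** Bernstein–von Mises theorem; γ-divergence; non-regular model; quasi-posterior; Zygmund class

**Mathematics Subject Classification:** Primary 62F15; Secondary 62F12, 62F35

## 1 Introduction

Estimators that minimize a divergence are a standard protection against outliers. Basu et al. (1998) introduced the density power divergence for this purpose, and the γ-divergence was studied by Jones et al. (2001) and Fujisawa and Eguchi (2008). Ghosh and Basu (2016) built a quasi-posterior from the former, and Nakagawa and Hashimoto (2018) built the γ-posterior from the latter. The main theorem of Nakagawa and Hashimoto (their Theorem 3.1) shows that the γ-posterior is asymptotically normal in total variation. It assumes that the support does not depend on the parameter and that the γ-likelihood has three derivatives with an integrable envelope.

Several general theorems of this kind are available. Those of Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012) and Marusic et al. (2025) allow non-smooth criteria. They rest on a locally uniform quadratic expansion at the target parameter, that is, on local asymptotic normality (LAN), and in the independent case they assume or imply $\sqrt n$-concentration at that parameter. Miller (2021) assumes an expansion with a cubic remainder around a data-dependent point, and verifies it through third derivatives. The recent theorem of Fujisawa et al. (2026) for Hölder posteriors also uses three derivatives. Brunel (2026) treats log-concave posteriors, a class which does not in general contain the γ-posterior. These results give sufficient conditions. To our knowledge, the smoothness that the γ-posterior actually needs has not been identified.

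In this paper we identify it for families with a location parameter. The answer is the $L^2$ version of the smoothness of Zygmund (1945), which is strictly weaker than one derivative in $L^2$. The standing assumptions are posterior consistency and a smooth, nondegenerate maximum of the expected γ-likelihood. The proofs do not expand the γ-likelihood at the target parameter. They examine it at a draw from the posterior and remove one observation at a time, as in the cavity method for spin glasses (Talagrand (2011)). No entropy condition is needed.

Section 2 contains the setting and two elementary propositions. In Section 3 we prove asymptotic normality for general models under conditions on second differences; this contains the theorem of Nakagawa and Hashimoto. Section 4 treats location and scale families with a bounded base density, smooth tails and a positive, locally Lipschitz true density. There we obtain necessary and sufficient conditions for asymptotic normality and for $\sqrt n$-consistency of the center. Section 5 gives two examples. In the first, an arbitrarily small contamination destroys asymptotic normality. In the second, asymptotic normality holds although LAN and $\sqrt n$-concentration both fail.

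## 2 The γ-posterior and preliminary results

Let $X_1,X_2,\dots$ be i.i.d. with density $g$. Let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be a jointly measurable family of densities, which need not contain $g$. For fixed $\gamma>0$ put

$$
q_\theta(x)=\frac1\gamma f_\theta(x)^\gamma\Big(\int f_\theta^{1+\gamma}\Big)^{-\gamma/(1+\gamma)},\qquad Q_n(\theta)=\sum_{i=1}^nq_\theta(X_i),\qquad M(\theta)=E\,q_\theta(X_1).
$$

The γ-posterior is $\Pi_n(d\theta)\propto e^{Q_n(\theta)}\pi(\theta)\,d\theta$. Let $\theta_g$ be a maximizer of $M$ in the interior of $\Theta$. The prior density $\pi$ is always assumed continuous and positive at $\theta_g$.

We write $U_r$ for the closed ball with center $\theta_g$ and radius $r$, and fix a small ball $U=U_{r_0}\subset\Theta$. The norm and inner product of $L^2(g)$ are $\|\cdot\|_g$ and $\langle\cdot,\cdot\rangle_g$, while $\|\cdot\|_s$ refers to Lebesgue measure. Differences in the parameter are written $\Delta_aF(\theta)=F(\theta+a)-F(\theta)$. Positive constants $c,C$ may change from line to line. For a positive definite matrix $J$, let $\phi_J$ be the density of $N(0,J^{-1})$, and let $\phi$ be the standard normal density.

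**Definition 2.1.** *The γ-posterior is asymptotically normal with center $T_n$ and precision $J$ if the density $\pi_n^*$ of $t=\sqrt n(\theta-T_n)$ under $\Pi_n$ satisfies*

$$
\int|\pi_n^*(t)-\phi_J(t)|\,dt\xrightarrow{p}0. \tag{1}
$$

*Here $T_n$ may be any sequence of statistics.*

Any two centers satisfying (1) differ by $o_p(n^{-1/2})$.

The first proposition is a form of the inequality of Marchaud (1927).

**Proposition 2.1.** *Let $k_\theta(x)$, $\theta\in U$, be uniformly bounded, with $\|\Delta_a\Delta_ak_\theta\|_g\le C|a|$ whenever all arguments lie in $U$. Then, for $\theta\in U_{r_0/2}$ and small $|a|$,*

$$
\|\Delta_ak_\theta\|_g\le C|a|\log(1/|a|),\qquad \|(\Delta_ak_\theta)^2\|_g\le C|a|.
$$

*Proof.* Iterating $\Delta_a=\frac12\Delta_{2a}-\frac12\Delta_a\Delta_a$ gives

$$
\Delta_a=2^{-m}\Delta_{2^ma}-\sum_{j=0}^{m-1}2^{-j-1}\Delta_{2^ja}\Delta_{2^ja}. \tag{2}
$$

Choose $m$ with $r_0/4<2^m|a|\le r_0/2$. Taking norms in $L^2(g)$ gives the first bound. By boundedness, the $L^4(g)$ norm of $\Delta_b\Delta_bk_\theta$ is at most $C|b|^{1/2}$. Taking norms in $L^4(g)$ gives the second bound. □

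The next proposition recognizes a normal density from the behavior of its logarithm near a point drawn from it.

**Proposition 2.2.** *Let $\rho_n$ be probability densities on $\mathbb R^p$ with mean zero and bounded second moments, and let $\ell_n:\mathbb R^p\to\mathbb R^p$ be measurable. For $\rho_n(t)>0$ define $R_n(t,u)\in[-\infty,\infty)$ by*

$$
\rho_n(t+u)=\rho_n(t)\exp\{u^\top\ell_n(t)-\tfrac12u^\top Ju+R_n(t,u)\}.
$$

*If $\delta_n=\iint\min(1,|R_n(t,u)|)\rho_n(t)\phi(u)\,dt\,du\to0$, then $\rho_n\to\phi_J$ in $L^1$.*

*Proof.* Let $A_n$ be the set of $t$ with $\rho_n(t)>0$ and $\int\min(1,|R_n(t,u)|)\phi(u)du\le\delta_n^{1/2}$. Then $\int_{A_n}\rho_n\to1$.

For large $n$ and $t\in A_n$, both $|R_n(t,u)|$ and $|R_n(t,-u)|$ are below one on at least half of the unit ball. For these $u$,

$$
\rho_n(t)\le C\{\rho_n(t+u)\rho_n(t-u)\}^{1/2}.
$$

Integrating in $u$ and using the Cauchy–Schwarz inequality gives $\rho_n\le C$ on $A_n$. Hence $\int(\rho_n-C)_+\to0$. Since the $\rho_n$ are also tight, any subsequence converging almost everywhere converges in $L^1$ to a probability density.

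Choose a bounded sequence $t_n\in A_n$. The definition of $R_n(t_n,\cdot)$ gives

$$
\log\rho_n(t)=L_n(t)-\tfrac12t^\top Jt+e_n(t),
$$

where $L_n$ is affine and $e_n\to0$ in measure on bounded sets. Every subsequence has a further subsequence along which $e_n\to0$ almost everywhere and one of two cases occurs. Either the coefficients of $L_n$ converge, or $L_n(t)$ tends to $+\infty$ or $-\infty$ for almost every $t$. In the second case the limit of $\rho_n$ takes only the values $0$ and $\infty$, which is impossible. In the first case the limit is a normal density with precision $J$. Its mean is zero because the second moments are bounded. □

## 3 Asymptotic properties of the γ-posterior

We use the following conditions.

**(B1)** $M$ is $C^2$ on $U$, and $J=-\nabla^2M(\theta_g)$ is positive definite.

**(B2)** $\Pi_n$ is proper with probability tending to one, and $\Pi_n(U_r)\xrightarrow{p}1$ for every $r>0$.

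**(B3)** There is a measurable subset $D$ of the sample space such that $q_\theta(x)$ is bounded on $U\times D$. For $x\notin D$, the function $\theta\mapsto q_\theta(x)$ is $C^2$ on $U$, and $\sup_U(q_\theta+|\nabla q_\theta|+|\nabla^2q_\theta|)$ is $g$-integrable over the complement of $D$.

**(B4)** With $k_\theta=q_\theta1_D$, as $h\to0$,

$$
\sup\|\Delta_a\Delta_bk_\theta\|_g=o(h),\qquad \sup|\langle\Delta_a\Delta_bk_\theta,\Delta_ck_\theta\rangle_g|=o(h^2).
$$

The suprema are over $\theta$ and $|a|,|b|,|c|\le h$ such that all arguments lie in $U$.

When $q_\theta$ is bounded on $U$ one may take $D$ to be the whole sample space, and then no derivative of $f_\theta$ is assumed. We also recall the separation condition of Nakagawa and Hashimoto (2018).

**(A3)** For each $r>0$ there is $\epsilon>0$ such that, almost surely, $\sup_{\theta\notin U_r}\{Q_n(\theta)-Q_n(\theta_g)\}<-n\epsilon$ for all large $n$.

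Suppose that $\pi$ is a probability density and that (B1), (B3) and (A3) hold. Jensen's inequality on a small ball and the law of large numbers give $\liminf n^{-1}\log\int e^{Q_n}\pi\ge M(\theta_g)$ almost surely. Hence, for each $r>0$,

$$
\sup_{\theta\notin U_r}e^{Q_n(\theta)}\Big/\int e^{Q_n}\pi\quad\text{tends to zero exponentially fast, almost surely.} \tag{3}
$$

In particular, (B2) holds.

Let $\Pi_{n,r}$ be the distribution with density proportional to $e^{Q_n}1_{U_r}$. It is obtained by reweighting $\Pi_n$ with $1_{U_r}/\pi$, which for small $r$ is bounded and continuous at $\theta_g$. So (B2) implies

$$
\|\Pi_n-\Pi_{n,r}\|_{TV}\xrightarrow{p}0\quad\text{for every small }r>0. \tag{4}
$$

**Theorem 3.1.** *Under (B1)–(B4), the γ-posterior is asymptotically normal with precision $J$. The center may be taken to be the mean of $\Pi_{n,r}$ for any sufficiently small fixed $r$. If, in addition, (A3) holds and $\pi$ is a probability density with a finite mean, the center may be taken to be the posterior mean.*

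*Proof.* **Step 1: removing one observation.** Condition on which observations fall outside $D$ and on their values. Among the first $n$ observations, let $Z_1,\dots,Z_N$ be those in $D$. They are conditionally i.i.d. with law $P$, the law of $X_1$ given $X_1\in D$. Put $m(\theta)=Pq_\theta$ and $z_\theta=q_\theta-m(\theta)$ on $D$. Then

$$
Q_n=S_n+W_n,\qquad W_n(\theta)=\sum_{i=1}^Nz_\theta(Z_i),\qquad S_n(\theta)=Nm(\theta)+\sum_{i\le n,\ X_i\notin D}q_\theta(X_i).
$$

If $D$ has probability zero or $N=0$, set $W_n=0$; the estimates for $W_n$ below are then trivial.

By (B1) and (B3), $m$ is $C^2$. The uniform law of large numbers gives $n^{-1}\nabla^2S_n\to\nabla^2M$ uniformly on $U$, almost surely. Fix a value of the conditioning variables for which this holds. In Steps 1–3, $E$ denotes conditional expectation, and the constants do not depend on this value, on $n$ or on $r$.

There is a nondecreasing function $\eta$ with $\eta(0+)=0$ and the following property. If $y=\Delta_a\Delta_bz_\theta$ and $d=z_{\theta_1}-z_{\theta_2}$, and all six arguments lie in a subset of $U_{r_0/2}$ of small diameter $s$, then

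$$
Py^2+|P(yd)|+P(|y|d^2)\le\eta(s)s^2. \tag{5}
$$

For the first two terms, use (B4) and write $d=\Delta_{\theta_1-\theta}z_\theta-\Delta_{\theta_2-\theta}z_\theta$. The centering by $m$ changes $P(yd)$ only by $O(s^3)$. For the third term, use the Cauchy–Schwarz inequality, (B4) and the second bound of Proposition 2.1.

Let $r\le r_0/4$ be small and write $\nu=\Pi_{n,r}$. Let $\nu^-$ be defined in the same way with the term $z_\theta(Z_1)$ deleted. Then $\nu^-$ is independent of $Z_1$, and

$$
\nu(d\theta)=w_\theta(Z_1)\,\nu^-(d\theta),\qquad w_\theta(x)=\Big\{\int e^{z_\xi(x)-z_\theta(x)}\nu^-(d\xi)\Big\}^{-1}.
$$

Since $z$ is bounded, $c\le w_\theta\le C$. Taylor's formula gives

$$
\Big|w_\theta w_{\theta'}-1-\int(z_\theta+z_{\theta'}-2z_\xi)\,\nu^-(d\xi)\Big|\le C\int\{(z_\theta-z_\xi)^2+(z_{\theta'}-z_\xi)^2\}\,\nu^-(d\xi),
$$

and the analogous bound for $w_\theta$ alone.

Let $y$ be a second difference of $z$ whose arguments, together with $\theta,\theta'\in U_r$, have diameter at most $s\le2r$. Since $Py=0$, (5) yields

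$$
|P(yw_\theta)|+|P(yw_\theta w_{\theta'})|\le C\eta(4r)\int(s+|\theta-\xi|)^2\,\nu^-(d\xi). \tag{6}
$$

**Step 2: the posterior variance.** Put $V=nE\iint|\theta-\theta'|^2\nu(d\theta)\nu(d\theta')$, which is finite. The same quantity for $\nu^-$ is at most $CV$.

Let $\rho$ be the density of $\nu$ and let $\bar\theta=(\theta+\theta')/2$. By Jensen's inequality,

$$
\iint\log\frac{\rho(\bar\theta)}{\rho(\theta)}\,\nu(d\theta)\nu(d\theta')\le\log\int\Big\{\int_{U_r}\rho(\bar\theta)\,d\theta\Big\}\nu(d\theta')\le p\log2.
$$

By symmetry, therefore,

$$
E\iint\{2Q_n(\bar\theta)-Q_n(\theta)-Q_n(\theta')\}\,d\nu\,d\nu\le2p\log2. \tag{7}
$$

For small $r$ and large $n$, the Hessian of $S_n$ on $U_r$ is at most $-cn$ times the identity. So $S_n$ contributes at least $cV/4$ to the left side of (7).

To treat $W_n$, let $y=z_\theta+z_{\theta'}-2z_{\bar\theta}$. Exchangeability and (6) give

$$
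\Big|E\iint\sum_{i=1}^Ny(Z_i)\,d\nu\,d\nu\Big|=N\Big|E\iint P(yw_\theta w_{\theta'})\,d\nu^-d\nu^-\Big|\le C\eta(4r)V.
$$

Thus there is $r_1>0$ such that

$$
V\le C\quad\text{for each }r\le r_1\text{ and all large }n. \tag{8}
$$

**Step 3: the shape near a posterior draw.** Put $h=n^{-1/2}$ and fix $u\in\mathbb R^p$. Let $\psi$ be a smooth even probability density supported in the unit ball. For a bounded measurable $F$ on $U$ define

$$
G(v)=\int F(\theta+hv+hb)\psi(b)\,db,\qquad \mathcal R_\theta F=F(\theta+hu)-F(\theta)-u^\top\nabla G(0).
$$

The matrix function $\nabla^2\psi$ is even and has integral zero. Taylor's formula for $G$ therefore gives

$$
\begin{aligned}
\mathcal R_\theta F={}&-\int\Delta_{hu}\Delta_{hb}F(\theta)\,\psi(b)\,db\\
&+\frac12\int_0^1(1-s)\int\Delta_{hb}\Delta_{hb}F(\theta+hsu-hb)\;u^\top\nabla^2\psi(b)u\;db\,ds.
\end{aligned}
$$

So $\mathcal R_\theta F$ is a signed mixture, of total mass at most $C_u$, of second differences with arguments within $C_uh$ of $\theta$.

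Let $y_\theta=\mathcal R_\theta z$ and $Y_\theta=\mathcal R_\theta W_n=\sum_iy_\theta(Z_i)$. Let $Y^-_\theta$ be this sum without its first term. Since $\tanh$ is bounded and Lipschitz, (5), (6) and (8) give, for large $n$,

$$
\begin{aligned}
E\int Y_\theta\tanh Y_\theta\,d\nu&=NE\int P\{y_\theta w_\theta\tanh(Y_\theta^-+y_\theta)\}\,d\nu^-\\
&\le NE\int\{CPy_\theta^2+|P(y_\theta w_\theta)|\}\,d\nu^-\le C_u\eta(4r).
\end{aligned}
$$

Applied to the quadratic $-\frac n2\theta^\top J\theta$, the operator $\mathcal R_\theta$ gives $-\frac12u^\top Ju$. Hence, for $\theta\in U_r$ and large $n$,

$$
|\mathcal R_\theta S_n+\tfrac12u^\top Ju|\le C_u\sup_{U_{2r}}|n^{-1}\nabla^2S_n+J|.
$$

**Step 4: conclusion.** Put $R_n(\theta,u)=\mathcal R_\theta Q_n+\frac12u^\top Ju$, which does not depend on $r$. By Step 3, and by Fatou's lemma to remove the conditioning,

$$
\lim_{r\to0}\limsup_{n\to\infty}E\int\min(1,|R_n(\theta,u)|)\,\Pi_{n,r}(d\theta)=0.
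$$

By (4), the inner limit superior is the same for all small $r$. It is therefore zero.

Fix a small $r\le r_1$. Let $T_n$ be the mean of $\Pi_{n,r}$, and let $\rho_n$ be the density of $\sqrt n(\theta-T_n)$ under $\Pi_{n,r}$. By (8), its second moment is $O_p(1)$.

Take $\ell_n$ in Proposition 2.2 to be $\nabla G(0)$ for $F=Q_n$. The remainder in that proposition equals $R_n(\theta,u)$ unless $\theta+hu\notin U_r$, and this event has vanishing probability by (B2) and (4). Dominated convergence in $u$ now gives $\delta_n\xrightarrow{p}0$.

Proposition 2.2 implies that, for any bound on the second moment, $\|\rho_n-\phi_J\|_1$ is uniformly small once $\delta_n$ is small. Hence $\|\rho_n-\phi_J\|_1\xrightarrow{p}0$, and (1) follows from (4).

Finally, $\Pi_n\le C\Pi_{n,r}$ on $U_r$. The second moment bound and (1) then give $\int_{U_r}\sqrt n(\theta-T_n)\,d\Pi_n\xrightarrow{p}0$. Under the additional assumptions, the integral over the complement of $U_r$ vanishes by (3). So the posterior mean is $T_n+o_p(n^{-1/2})$. □

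**Remark 3.1.** Theorem 3.1 contains Theorems 3.1 and 3.2 of Nakagawa and Hashimoto (2018). Their differentiability and envelope conditions give (B1) and (B3) with $D=\emptyset$, so that (B4) is empty, and (A3) gives (B2). In this case

$$
Q_n(T_n+u/\sqrt n)-Q_n(T_n)=n^{-1/2}u^\top\nabla Q_n(T_n)-\tfrac12u^\top Ju+o_p(1)
$$

uniformly for bounded $u$. Thus (1) forces $n^{-1/2}\nabla Q_n(T_n)\xrightarrow{p}0$. By the mean value theorem, every consistent root of $\nabla Q_n=0$ is $T_n+o_p(n^{-1/2})$, and so it can serve as the center.

**Corollary 3.1.** *Assume (B1)–(B3). The conclusions of Theorem 3.1 hold if $\theta\mapsto k_\theta$ is a $C^1$ map from $U$ into $L^2(g)$. They also hold if $\sup\|\Delta_a\Delta_bk_\theta\|_g=o\big(h/\sqrt{\log(1/h)}\big)$, with the supremum as in (B4).*

*Proof.* In the first case, second differences are $o(h)$ and first differences are $O(h)$. In the second case, (2) shows that first differences are $o(h\sqrt{\log(1/h)})$ on $U_{r_0/2}$. In both cases (B4) follows from the Cauchy–Schwarz inequality, after shrinking $U$. □

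We shall also need a pointwise result. It is a variant of classical arguments based on differentiability in quadratic mean and on integrated likelihood ratios (Le Cam (1970), Ibragimov and Has'minskii (1981)).

**Proposition 3.1.** *Assume (B2) and that $q_\theta$ is uniformly bounded for $\theta\in U$. Suppose that, for some $\ell\in L^2(g)^p$ and positive definite $J$,*

$$
\|\Delta_aq_{\theta_g}-a^\top\ell\|_g=o(|a|),\qquad \Delta_aM(\theta_g)=-\tfrac12a^\top Ja+o(|a|^2).
$$

*Then $E\ell(X_1)=0$, and (1) holds with $T_n=\theta_g+J^{-1}n^{-1}\sum_i\ell(X_i)$.*

*Proof.* Comparing the two expansions gives $E\ell(X_1)=0$. Put $\Lambda_n(t)=Q_n(\theta_g+t/\sqrt n)-Q_n(\theta_g)$ and $\zeta_n=n^{-1/2}\sum_i\ell(X_i)$. By Chebyshev's inequality, $\Lambda_n(t)=t^\top\zeta_n-\frac12t^\top Jt+o_p(1)$ for each $t$.

Choose a bounded centered $\ell'$ with $\|\ell-\ell'\|_g\le\epsilon$, and define $\zeta_n'$ from it in the same way. Let $r$ be small, depending on $\epsilon$. For $|a|\le r$, the centered function

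$$
\Delta_aq_{\theta_g}-\Delta_aM(\theta_g)-a^\top\ell'
$$

has variance at most $4\epsilon^2|a|^2$ and is bounded by a constant independent of $\epsilon$. For small $\epsilon$ it follows that

$$
E\exp\{2\Lambda_n(t)-2t^\top\zeta_n'\}\le e^{-2c|t|^2},\qquad |t|\le r\sqrt n.
$$

On the event $\{|\zeta_n|,|\zeta_n'|\le K\}$, the variable $e^{\Lambda_n(t)}$ thus has $L^2$ norm at most $e^{K|t|-c|t|^2}$. This gives uniform integrability for each $t$ and domination in $t$. Since $K$ is arbitrary,

$$
\int_{|t|\le r\sqrt n}\big|e^{\Lambda_n(t)}-e^{t^\top\zeta_n-t^\top Jt/2}\big|\,dt\xrightarrow{p}0.
$$

Normalizing and using (4) completes the proof. □

## 4 Location and scale families

### 4.1 A necessary and sufficient condition

Let $f$ be a density on $\mathbb R^d$, and consider

$$
f_\theta(x)=|\det A|^{-1}f\big(A^{-1}(x-\mu)\big),\qquad \theta=(\mu,A)\in\Theta\subset\mathbb R^d\times\mathcal A. \tag{9}
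$$

Here $\mathcal A$ is an affine space of $d\times d$ matrices, identified with a Euclidean space, and $A$ is invertible on $\Theta$. A single matrix gives a location family, scalar matrices give a location–scale family, and triangular or symmetric matrices give a location–scatter family. We assume the following.

**(L1)** $f$ is bounded. Outside some ball, $f^\gamma$ is $C^2$, and $|x||\nabla f^\gamma(x)|$ and $|x|^2|\nabla^2f^\gamma(x)|$ are bounded.

**(L2)** $g$ is positive and locally Lipschitz on $\mathbb R^d$.

Inside the ball, $f$ may be any bounded measurable function. For functions of $x$, write $D_uF(x)=F(x+u)-2F(x)+F(x-u)$.

**Theorem 4.1.** *For the family (9), assume (B1), (B2), (L1) and (L2). The γ-posterior is asymptotically normal with precision $J$ if and only if*

$$
\int_{|x|\le R}\{D_uf^\gamma(x)\}^2\,dx=o(|u|^2)\quad(u\to0)\qquad\text{for every }R>0. \tag{Z}
$$

*If (Z) fails, then (1) fails for every center and every positive definite precision matrix.*

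*Proof.* A change of variables gives

$$
q_\theta(x)=|\det A|^{-\gamma/(1+\gamma)}k\big(A^{-1}(x-\mu)\big),
$$

where $k$ is a constant multiple of $f^\gamma$. Using a smooth cutoff, write $k=k_0+k_1$. Here $k_0$ is bounded with compact support, and $k_1$ is $C^2$ with $(1+|x|)^j|\nabla^jk_1|$ bounded for $j\le2$. Let $q_\theta=q_\theta^0+q_\theta^1$ be the corresponding decomposition.

The first two derivatives of $q^1_\theta(x)$, in $\theta$ or in $x$, are bounded uniformly for $\theta\in U$ and all $x$. The functions $q_\theta^0$, $\theta\in U$, are supported in a fixed ball. Put

$$
\omega_2(h)=\sup_{|u|\le h}\|D_uk_0\|_2,\qquad \omega_4(h)=\sup_{|u|\le h}\|D_u^2k_0\|_2.
$$

Then (Z) is equivalent to $\omega_2(h)=o(h)$.

**Sufficiency.** We verify (B4) with $D=\mathbb R^d$. It is enough to do so when $A$ ranges over all matrices near its value at $\theta_g$, and we may shrink $U$.

Let $k^h$ be the convolution of $k_0$ with a smooth even kernel of width $h$. The kernel is even, and its Hessian is even with integral zero. Hence

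$$
\|k_0-k^h\|_2\le\omega_2(h),\qquad\|\nabla^2k^h\|_2\le C\omega_2(h)/h^2.
$$

Split $q^0$ according to $k_0=(k_0-k^h)+k^h$. The first part has norm at most $C\omega_2(h)$. The second part has second $\theta$-derivatives of norm at most $C\{1+\omega_2(h)/h^2\}$. Thus, for $|a|,|b|\le h$,

$$
\|\Delta_a\Delta_bq^0_\theta\|_g\le C\{\omega_2(h)+h^2\}=o(h).
$$

This proves the first part of (B4). By Proposition 2.1, first differences of $q^0$ are $O(h\log(1/h))$. So all terms in the second part of (B4) that involve $q^1$ are $o(h^2)$. It remains to bound

$$
\Gamma(a,b;c)=\langle\Delta_a\Delta_bq^0_\theta,\Delta_cq_\theta^0\rangle_g .
$$

Identify $\theta$ with the affine map $x\mapsto\mu+Ax$, and put $\sigma=(\theta+c)\circ\theta^{-1}$. Then $\sigma$ is within $O(h)$ of the identity, and

$$
q^0_{\sigma\circ\theta'}(\sigma x)=|\det\sigma|^{-\gamma/(1+\gamma)}q^0_{\theta'}(x),\qquad \sigma\circ\theta'=\theta'+c+O(h^2)\quad(|\theta'-\theta|\le h).
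$$

By (L2), $g(\sigma x)=g(x)\{1+O(h)\}$ on bounded sets. Change variables by $\sigma$, and apply Proposition 2.1 with steps $O(h)$ and $O(h^2)$. This gives

$$
\langle\Delta_aq^0_{\theta+c},\Delta_bq^0_{\theta+c}\rangle_g-\langle\Delta_aq^0_\theta,\Delta_bq^0_\theta\rangle_g=O\big(h^3\log^2(1/h)\big).
$$

The left side equals $\Gamma(c,a;b)+\Gamma(c,b;a)+\langle\Delta_c\Delta_aq^0_\theta,\Delta_c\Delta_bq^0_\theta\rangle_g$. Therefore

$$
H(c;a,b):=\Gamma(c,a;b)+\Gamma(c,b;a)=o(h^2)
$$

uniformly. Since $\Gamma$ is symmetric in its first two arguments, the identity familiar from the computation of Christoffel symbols gives

$$
2\Gamma(a,b;c)=H(a;b,c)+H(b;a,c)-H(c;a,b)=o(h^2).
$$

So (B4) holds and Theorem 3.1 applies.

**Necessity.** Suppose that (Z) fails and that (1) holds for some center and precision. We obtain a contradiction by studying a fourth difference of $Q_n$ at a posterior draw.

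*(a) Choice of the step and the sample size.* The identity $D_{2u}=4D_u+D_u^2$ and the bound $\|D_uF\|_2\le4\|F\|_2$ give

$$
4\omega_2(h)-\omega_4(h)\le\omega_2(2h)\le4\omega_2(h),\qquad\omega_4(h)\le4\omega_2(h).
$$

For the upper bound on $\omega_2(2h)$, note that $D_{2u}F$ is the sum of $2D_uF$ and two translates of $D_uF$.

There are arbitrarily small $h_0$ with $\omega_2(h_0)\ge ch_0$. Double $h_0$ until the first value $h=2^mh_0$ at which $\omega_4(h)\ge\omega_2(h)$. Each doubling at least triples $\omega_2$, which is bounded. So $m$ is finite, $3^mh_0\le C$, and $h\to0$ as $h_0\to0$. We obtain a sequence $h\to0$ with

$$
\omega_4(h)\ge\omega_2(h)\ge ch.
$$

Along this sequence, choose $|u|\le h$ with $\|D_u^2k_0\|_2\ge\omega_2(h)/2$. Put $n=\lceil h^{-2}\rceil$ and $\kappa=n\omega_2(h)^2$, so that $\kappa\ge c$.

Fix a small $r$. For $\theta=(\mu,A)\in U_r$ let $v=Au$ and $y_\theta=D_v^2q^0_\theta$. These functions are uniformly bounded and supported in a fixed ball $B$, which we take to contain the supports of $D_vq^0_\theta$ as well. They satisfy

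$$
c\kappa\le n\int y_\theta^2\,dx\le C\kappa. \tag{10}
$$

*(b) An estimate for the weights.* Let $\nu=\Pi_{n,r}$, and let $\nu^-$ be the same distribution based on $X_2,\dots,X_n$. Then $\nu(d\theta)=w_\theta(X_1)\nu^-(d\theta)$, where

$$
w_\theta=\Big\{\int e^{q_\xi-q_\theta}\nu^-(d\xi)\Big\}^{-1},\qquad c\le w_\theta\le C.
$$

We claim that, for every value of $\nu^-$,

$$
n\Big|\int y_\theta w_\theta\,dx\Big|\le C\kappa. \tag{11}
$$

We use a discrete Gagliardo–Nirenberg inequality. For bounded $F$ with compact support put $e(x)=F(x+v)-F(x)$, so that $e(x)-e(x-v)=D_vF(x)$. Then

$$
\int e^4\,dx=\int F(x)\{e(x-v)^3-e(x)^3\}\,dx\le3\|F\|_\infty\|D_vF\|_2\|e\|_4^2.
$$

Thus $\|e^2\|_2\le3\|F\|_\infty\|D_vF\|_2$. For $\xi\in U_r$ define

$$
K_\xi=|D_vq_\xi|+|q_\xi(\cdot+v)-q_\xi|^2+|q_\xi(\cdot-v)-q_\xi|^2.
$$

Apply the inequality to $q_\xi^0$, and use the smoothness of $q_\xi^1$. This gives

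$$
\|K_\xi\|_{L^2(B)}\le C\{\omega_2(Ch)+h^2\}\le C\omega_2(h).
$$

Taylor's formula, first for the exponential and then for the reciprocal, gives

$$
|D_vw_\theta|\le C\int(K_\theta+K_\xi)\,\nu^-(d\xi).
$$

Hence $\|D_vw_\theta\|_{L^2(B)}\le C\omega_2(h)$. Since $\int y_\theta w_\theta=\int(D_vq_\theta^0)(D_vw_\theta)$, the claim (11) follows.

*(c) The fourth difference cannot vanish.* Put

$$
Y=\sum_{i=1}^ny_\theta(X_i),\qquad\Phi=\sum_{i=1}^n\frac{y_\theta(X_i)}{g(X_i)},
$$

and let $Y^-,\Phi^-$ be these sums without $X_1$. Their summands are uniformly bounded, because $g$ is bounded below on $B$. Let $\mathbb E$ denote expectation over the data and $\theta\sim\nu$. Let $\mathbb E^-$ and $\mathbb P^-$ refer to the data and $\theta\sim\nu^-$.

By exchangeability, for any bounded $H$ symmetric in the observations,

$$
\mathbb E(\Phi H)=n\,\mathbb E^-\int y_\theta(x)w_\theta(x)H(\theta,x,X_2,\dots,X_n)\,dx. \tag{12}
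$$

First take $H=\Phi$. By (10) and (11),

$$
\mathbb E\Phi^2\le C\kappa(\mathbb E^-|\Phi^-|+1)\le C\kappa(\mathbb E|\Phi|+1).
$$

Since $\kappa\ge c$, it follows that $\mathbb E\Phi^2\le C\kappa^2$.

Next take $H=\tanh Y$. Because $y_\theta$ is bounded,

$$
y_\theta\{\tanh(Y^-+y_\theta)-\tanh Y^-\}\ge c\,y_\theta^2\,1\{|Y^-|\le1\}.
$$

So (10)–(12) give

$$
c\kappa\,\mathbb P^-(|Y^-|\le1)\le\mathbb E(\Phi\tanh Y)+C\kappa\,\mathbb E^-|\tanh Y^-|.
$$

Using the bound on $\mathbb E\Phi^2$ and dividing by $\kappa$, we obtain

$$
\mathbb P^-(|Y^-|\le1)\le C(\mathbb E\tanh^2Y)^{1/2}+C\,\mathbb E^-|\tanh Y^-|. \tag{13}
$$

*(d) The fourth difference must vanish.* The Hessian of $k_1$ is uniformly continuous, so $n\sup_x|D_v^2q^1_\theta(x)|\to0$ uniformly in $\theta$. Up to a uniform $o(1)$, $Y$ is therefore the fourth difference of $Q_n$ at the five points $(\mu+jAu,A)$, $j=-2,\dots,2$.

Use the coordinate $t=\sqrt n(\theta-T_n)$. By (1) and (4), the log density of $\nu$ differs from a quadratic by a function which tends to zero in Lebesgue measure on bounded sets, in probability. Each map $(\mu,A)\mapsto(\mu+jAu,A)$ preserves Lebesgue measure. It moves $t$ by a bounded amount, since $\sqrt n|u|$ is bounded.

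Under $\nu$, the law of $t$ is close in total variation to a fixed normal law. Hence the difference from the quadratic tends to zero in probability at all five points. A quadratic has fourth difference zero, so $Y\to0$ in probability under $\mathbb E$.

The same argument with sample size $n-1$ gives $Y^-\to0$ under $\mathbb P^-$. The left side of (13) then tends to one and the right side to zero. This contradiction proves necessity. □

**Remark 4.1.** Condition (Z) involves neither $g$ nor the prior, and it is the same whether or not the scale is estimated. Condition (B2) is a separate global matter. If the scale may approach zero, $Q_n$ can be unbounded, and (B2) is then a real restriction on $\Theta$ or on the prior.

### 4.2 Accuracy of the center

Let $H^1_{\rm loc}$ be the space of functions that are locally square integrable together with their weak gradient. Every $f^\gamma\in H^1_{\rm loc}$ satisfies (Z), and Example 5.2 shows that the converse is false.

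**Theorem 4.2.** *For the family (9), assume (B1), (B2), (L1), (L2) and (Z). Let $T_n$ be any center satisfying (1).*

(i) *If $f^\gamma\in H^1_{\rm loc}$, then $\theta\mapsto q_\theta$ has an $L^2(g)$ derivative $\ell$ at $\theta_g$, and*

$$
\sqrt n(T_n-\theta_g)\xrightarrow{d}N(0,J^{-1}IJ^{-1}),\qquad I=E\,\ell(X_1)\ell(X_1)^\top.
$$

(ii) *If $f^\gamma\notin H^1_{\rm loc}$, then $\sqrt n|T_n-\theta_g|\xrightarrow{p}\infty$.*

*Proof.* (i) The map $\theta\mapsto q^0_\theta\in L^2(g)$ is differentiable when $k_0$ is smooth. For $k_0$ supported in a fixed ball, its Lipschitz constant is at most $C\|k_0\|_{H^1}$. By approximation it is differentiable for every compactly supported $k_0\in H^1$. The part $q^1$ is smooth, so Proposition 3.1 applies.

(ii) Since $k_0\notin H^1$, there is a coordinate vector $e$ with $\int(e^\top\xi)^2|\hat k_0(\xi)|^2d\xi=\infty$. Plancherel's identity and Fatou's lemma give

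$$
\|k_0(\cdot+se)-k_0\|_2/s\to\infty\quad(s\downarrow0).
$$

For $|t|\le1$ put $\theta=(\mu,A)=\theta_g+t/\sqrt n$ and $\theta'=(\mu+Ae/\sqrt n,A)$. Define $L_n(t)=Q_n(\theta')-Q_n(\theta)$.

This is a sum of $n$ i.i.d. uniformly bounded variables, each with mean $O(n^{-1/2})$. By (L2), $n\|q_{\theta'}-q_\theta\|_g^2\to\infty$, so the variance of the sum diverges. Lindeberg's theorem shows that $\Pr(|L_n(t)|\le K')\to0$ for every $t$ and $K'$. By Fubini's theorem, the Lebesgue measure of $\{|t|\le1:|L_n(t)|\le K'\}$ tends to zero in probability.

Now fix $K$ and consider the event $\sqrt n|T_n-\theta_g|\le K$. By (1) and (4), for a suitable $K'$ the same set fills at least half of the unit ball on this event, apart from an event of vanishing probability. Hence $\Pr(\sqrt n|T_n-\theta_g|\le K)\to0$. □

In case (ii), every credible region contained in a ball of radius $O(n^{-1/2})$ around $T_n$ covers $\theta_g$ with probability tending to zero. This remains so after inflating the region by any fixed factor.

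## 5 Examples

In both examples $f_\mu(x)=f(x-\mu)$, $\Theta=\mathbb R$, and $\pi$ is a positive continuous probability density. As above, $k$ is the constant multiple of $f^\gamma$ for which $q_\mu(x)=k(x-\mu)$.

If $k$ has bounded variation, or is a uniform limit of such functions, the Glivenko–Cantelli theorem gives $\sup_\mu|Q_n/n-M|\to0$ almost surely. So (A3) holds whenever $M$ is continuous, vanishes at infinity and has a unique maximizer.

**Example 5.1** (Shifted gamma distribution). Let $f(x)\propto x^\beta e^{-x}1\{x>0\}$ with $\beta\ge1$. Let $g=(1-\varepsilon)f+\varepsilon\delta$, where $\delta$ is any fixed normal density. The support of $f_\mu$ depends on $\mu$, so the theorem of Nakagawa and Hashimoto does not apply.

We first check the assumptions. The function $k$ is absolutely continuous with an integrable derivative, and $f$ is Lipschitz. Hence $M_0(\mu)=\int k(x-\mu)f(x)\,dx$ is $C^2$, and

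$$
M_0''(0)=-\int k'f'\,dx<0.
$$

It vanishes at infinity, and by Hölder's inequality its unique maximizer is $0$. The contribution of $\delta$ to $M$ is $\varepsilon$ times a smooth function that vanishes at infinity and has bounded derivatives. So (B1), (A3) and (B2) hold for all small $\varepsilon\ge0$. Condition (L1) holds, and (L2) holds for $\varepsilon>0$.

Put $s=\beta\gamma$. If $s>1/2$, then $f^\gamma\in H^1_{\rm loc}$. On the other hand, $D_uf^\gamma(x-u)=f^\gamma(x)$ for $0<x<u$. The integral in (Z) is therefore at least $cu^{2s+1}$, and (Z) fails when $s\le1/2$. By Theorem 4.1, **for all sufficiently small $\varepsilon>0$ the γ-posterior is asymptotically normal if and only if $\beta\gamma>1/2$.**

Without contamination there is no such restriction. Indeed, $\int k'^2f<\infty$ and

$$
\int\{k(x-a)-k(x)+ak'(x)\}^2f(x)\,dx=o(a^2).
$$

The range $0<x\le2|a|$ contributes $O(|a|^{2s+\beta+1})+o(a^2)$. On the remaining range the difference quotients are dominated by $C(1+x^{s-1})$, which is square integrable against $f$. So Proposition 3.1 gives asymptotic normality at $\varepsilon=0$ for every $\gamma>0$.

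For example, take the gamma distribution with shape three and $\gamma\le1/4$. The γ-posterior is asymptotically normal at the model, and it is not asymptotically normal for any sufficiently small $\varepsilon>0$.

**Example 5.2** (Asymptotic normality without LAN). Let $\chi\ge0$ be smooth, equal to one on $[-\pi,\pi]$ and supported in $[-4,4]$. Define $f$ by

$$
f^\gamma\propto\chi F,\qquad F(x)=2+\sum_{j\ge1}\frac{\cos(2^jx)}{2^j\sqrt j}.
$$

Uniformly in $x$,

$$
|D_uF(x)|\le\sum_{j\ge1}\frac{\min(4,4^ju^2)}{2^j\sqrt j}=o(|u|),\qquad |F(x+u)-F(x)|=O\big(|u|\log(1/|u|)\big).
$$

So (Z) holds. Since $\sum1/j=\infty$, Parseval's identity shows that $f^\gamma\notin H^1_{\rm loc}$.

Let $g$ be the $N(0,25)$ density. Then $M$ is proportional to a mixture of normal densities with variance $25$ and means in $[-4,4]$. Hence

$$
(\log M)''\le-\frac1{25}+\frac{16}{625}<0.
$$

Thus (B1), (A3) and (B2) hold, as do (L1) and (L2).

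By Theorems 3.1, 4.1 and 4.2, the γ-posterior is asymptotically normal with precision $J$, while $\sqrt n|T_n-\theta_g|\xrightarrow{p}\infty$. The proof of Theorem 4.2 also shows that $|Q_n(\theta_g+n^{-1/2})-Q_n(\theta_g)|\xrightarrow{p}\infty$. So no theorem that assumes LAN at $\theta_g$ at the scale $n^{-1/2}$, or $\sqrt n$-concentration at $\theta_g$, covers this example.

## 6 Concluding remarks

We have replaced the fixed support and the three derivatives in the theorem of Nakagawa and Hashimoto by conditions on second differences. For the families (9), under (B1), (B2), (L1) and (L2), exactly three cases occur.

- If $f^\gamma\in H^1_{\rm loc}$, both the γ-posterior and its center are asymptotically normal at the scale $n^{-1/2}$.
- If (Z) holds but $f^\gamma\notin H^1_{\rm loc}$, the γ-posterior is asymptotically normal, but its center is not $\sqrt n$-consistent.
- If (Z) fails, the γ-posterior has no normal limit in total variation at this scale.

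Necessity has been proved only for these families. For general models we do not know whether the second part of (B4) can be omitted. The uniformity in (B4) is not needed when the model is differentiable at $\theta_g$ in the sense of Proposition 3.1, as Example 5.1 shows for $\varepsilon=0$. It also remains to describe the limit of the γ-posterior when (Z) fails.
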